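# Exclusion and coexistence of *Wolbachia* under Mendelian viability selection and maternal inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control of dengue vectors by *Wolbachia* relies on the infection ending up either fixed or lost. Releases, however, take place in populations whose nuclear genes are under selection, for instance by insecticides. We determine when such selection can hold a maternally inherited infection at an intermediate frequency. We assume random mating, perfect maternal transmission, and constant, sex-independent viabilities determined by infection status and one autosomal locus. Adult mortality and density dependence are common to all types. In this setting, viabilities giving a stable coexistence equilibrium exist *if and only if there are at least three alleles and no cross is completely incompatible*. With complete incompatibility there is a sharp release threshold, for any number of alleles. With two alleles and generic viabilities, almost every trajectory fixes or loses the infection. With three alleles and no incompatibility, suitable and arbitrarily weak selection stabilizes any prescribed frequency. The classification of equilibria also holds for discrete generations, and so decides when viability selection at one locus can maintain two cytotypes at a stable equilibrium.

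## I. Introduction

The bacterium *Wolbachia* passes from mother to offspring and induces cytoplasmic incompatibility (CI), whereby uninfected females mated with infected males lose some or all of their eggs. In a genetically uniform, randomly mating host with perfect transmission, infected and uninfected insects cannot coexist stably [2], [3]. Lasting intermediate frequencies are therefore attributed to other causes, such as imperfect transmission [4].

Real hosts are not uniform. Insecticide resistance may assist a release [5] or defeat it [6], [7]. Pérez Estigarribia, Bliman and Schaerer [1] proposed a model coupling Mendelian and maternal inheritance, and found its coexistence equilibria to be unstable. Their result is local, and assumes two alleles, complete CI, and an ordering of the fitnesses.

Without CI, the same question is classical in the genetics of mitochondria. Clark [8] studied viability selection on two cytotypes and two nuclear alleles. He analysed the equilibria of special viability schemes, and found no protected joint polymorphism. Cytoplasmic polymorphism has instead been obtained from differences between the sexes or from X-linkage [9]–[11]. To our knowledge, neither a global exclusion theorem for two alleles nor an answer for more alleles has been given. Constant selection was recently shown to maintain diversity in haploid multilocus models [12], which involve neither diploidy nor maternal inheritance.

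This paper identifies exactly when viability selection at one locus can stabilize coexistence. Section II extends the inheritance rules of [1] to any number of alleles and any level of CI. The viabilities are arbitrary but, in contrast with [1], adult mortality and the response to density are common to all types. Section III derives the frequency equations. Section IV proves global exclusion, first for complete CI (Theorem 1), then for two alleles, generic viabilities and almost all initial states (Theorem 4). Section V constructs stable coexistence in all remaining cases (Theorem 5), which gives the classification (Theorem 6). Algebraic lemmas are gathered in the Appendix.

Monotone systems theory [14] has been applied before to diallelic selection [13] and to *Wolbachia* [15]. Here monotonicity appears only after a change of variables and, for two alleles, only in part of the state space.

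## II. Model

### A. Preliminaries

*1) Notations.* The letter $\eta\in\{U,W\}$ denotes the cytotype, uninfected or infected, and $i,j\in\{1,\dots,n\}$ denote alleles, with $n\ge2$. We write $|\cdot|$ for the sum of the entries of a nonnegative array, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\Delta$ for the probability simplex in $\mathbb R^n$.

A matrix is *Metzler* if its off-diagonal entries are nonnegative, and a system is *cooperative* if its Jacobian is Metzler. We use two standard facts [14].

- Solutions of a cooperative system that stay in a convex domain keep their initial componentwise order. The same holds if the smaller one is a subsolution.
- The largest real part of an eigenvalue of a Metzler matrix $J$ is itself an eigenvalue. It is at least that of any principal submatrix, and at least $r$ if $Jv\ge rv$ for some nonzero $v\ge0$.

*2) State variables.* Let $A^\eta_{ij}=A^\eta_{ji}$ be the density of adults of cytotype $\eta$ and ordered genotype $(i,j)$. The allelic densities are $z^\eta_i:=\sum_jA^\eta_{ij}$, and we put
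$$\theta:=\frac{|z^W|}{|A|},\qquad x:=\frac{z^W}{|z^W|},\qquad y:=\frac{z^U}{|z^U|}.$$

**Definition 1 (Coexistence and exclusion).** A *coexistence equilibrium* is an equilibrium of the frequencies $(x,y,\theta)$ with $0<\theta<1$. A trajectory shows *exclusion* if $\theta(t)\to0$ or $\theta(t)\to1$.

*3) Inheritance modelling.* Let $c_\eta\in[0,1]$ be the relative hatch rate for a female of cytotype $\eta$ mated with a male of the other cytotype. Put $\tilde z^W:=z^W+c_Wz^U$ and $\tilde z^U:=z^U+c_Uz^W$. The heredity functions are
$$\alpha^\eta_{ij}(A):=\frac{z^\eta_i\tilde z^\eta_j+z^\eta_j\tilde z^\eta_i}{2|A|}.$$
A single infection corresponds to $c_W=1$, two mutually incompatible strains to $c_U,c_W<1$, and two mitochondrial types to $c_U=c_W=1$. We call CI *complete* if $c_Uc_W=0$.

### B. Inheritance model and assumptions

We study the system
$$\dot A^\eta_{ij}=\phi(A)\,w^\eta_{ij}\,\alpha^\eta_{ij}(A)-\mu A^\eta_{ij}\tag{1}$$
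under the following assumptions.

- The *viability matrices* $w^U,w^W$ are constant and symmetric, with positive entries. They absorb any effect of the cytotype on fecundity.
- The competition factor $\phi$ is positive and locally Lipschitz. Solutions exist for all $t\ge0$ and satisfy $\int_0^\infty\phi(A(t))\,dt=\infty$.

The uncontrolled reduced model of [1], with the larval competition law of its simulations and equal adult mortalities, is of this form with $n=2$, $c_U=0$, $c_W=1$. All our statements concern frequencies, and not the total population size.

## III. Balance equations

### A. Evolution of the frequencies

For a viability matrix $w$ and $x,q\in\Delta$, define
$$B(x,q)_i:=\tfrac12\sum_jw_{ij}(x_iq_j+x_jq_i),\qquad \Psi(x,q):=B(x,q)-(x^{\mathsf T}wq)\,x .$$
The map $B$ is bilinear, and $|B(x,q)|=x^{\mathsf T}wq$. Let $\lambda(q)$ be the spectral radius of the linear map $B(\cdot,q)$. If $q$ has positive entries, this map has a positive matrix. Its Perron vector $X(q)\in\Delta$ is then the only solution in $\Delta$ of $\Psi(x,q)=0$. An index $\eta$ on any of these objects means that $w=w^\eta$.

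The amount and the composition of the compatible sperm are
$$\sigma_W:=\theta+c_W(1-\theta),\qquad \pi_W:=\frac{\theta x+c_W(1-\theta)y}{\sigma_W},$$
$$\sigma_U:=1-\theta+c_U\theta,\qquad \pi_U:=\frac{(1-\theta)y+c_U\theta x}{\sigma_U}.$$
Summing (1) over $j$ gives $\dot z^\eta=\phi\,\sigma_\eta B_\eta(z^\eta,\pi_\eta)-\mu z^\eta$. Taking $\int\phi\,dt$ as the new time, we obtain
$$\begin{gathered}
\dot x=\sigma_W\Psi_W(x,\pi_W),\qquad \dot y=\sigma_U\Psi_U(y,\pi_U),\qquad \dot\theta=\theta(1-\theta)H,\\
H:=\sigma_W\,x^{\mathsf T}w^W\pi_W-\sigma_U\,y^{\mathsf T}w^U\pi_U .
\end{gathered}\tag{2}$$
This is a polynomial system, which leaves $\Delta\times\Delta\times[0,1]$ forward invariant.

### B. Discrete generations

Put $Z:=(\theta x,(1-\theta)y)$ and
$$\mathcal B(Z):=\big(\theta\sigma_WB_W(x,\pi_W),\ (1-\theta)\sigma_UB_U(y,\pi_U)\big).$$
System (2) reads $\dot Z=\mathcal B(Z)-|\mathcal B(Z)|Z$. Its counterpart for non-overlapping generations is
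$$Z\mapsto \mathcal B(Z)/|\mathcal B(Z)|.\tag{3}$$
For $n=2$ and no CI, this is the classical viability model [8]. Systems (2) and (3) have the same coexistence equilibria. An eigenvalue $r$ of (2) corresponds to the multiplier $1+r/|\mathcal B(Z)|$ of (3).

### C. A normal form for two alleles

When $n=2$, we identify points of $\Delta$ with their first coordinate and write $\bar x:=1-x$. With $(a,b,d):=(w_{11},w_{12},w_{22})$, define
$$s(x):=(a-b)x+(b-d)\bar x,\qquad F(x):=x\bar x\,s(x),$$
$$\beta(x):=(a+d)x\bar x+\tfrac b2(\bar x-x)^2,\qquad E(x):=\frac{abx^2+2adx\bar x+bd\bar x^2}{2\beta(x)}.$$
Both $\beta$ and $E$ are positive on $[0,1]$. We replace $\theta$ by the corrected log-odds
$$L:=\ln\frac{\theta}{1-\theta}-\int_0^x\frac{s_W}{\beta_W}+\int_0^y\frac{s_U}{\beta_U}.\tag{4}$$
The two integrals are bounded, so exclusion means $L\to\pm\infty$. By Lemma A.1, system (2) becomes
$$\begin{aligned}
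\dot x&=\sigma_WF_W(x)+c_W(1-\theta)\beta_W(x)\,(y-x),\\
\dot y&=\sigma_UF_U(y)+c_U\theta\,\beta_U(y)\,(x-y),\\
\dot L&=G:=\sigma_WE_W(x)-\sigma_UE_U(y),
\end{aligned}\tag{5}$$
and *$E_\eta'$ has the sign of $s_\eta$*. The correction in (4) has removed the sperm compositions from the last equation. Notice that $G=H$ wherever $\dot x=\dot y=0$.

## IV. Exclusion

### A. Complete incompatibility

We take $c_U=0$, the case $c_W=0$ being symmetric.

**Theorem 1 (Sharp release threshold).** *Let $c_U=0$, with $n$, $c_W$ and the viabilities arbitrary. Consider solutions of (2) with $0<\theta(0)<1$.*

1. *For all $x(0),y(0)\in\Delta$ there is $\theta^*\in[0,1)$ such that $\theta(t)\to0$ if $\theta(0)<\theta^*$, and $\theta(t)\to1$ if $\theta(0)>\theta^*$.*
2. *If $\theta(t)\to1$, this remains true after infected insects of any genotypes are added to the initial state.*
3. *Every coexistence equilibrium has a positive eigenvalue.* ■

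In particular, adding insecticide-susceptible insects cannot make a successful single release fail.

*Proof.* Let $v:=z^W/|z^U|$, so that $\theta=|v|/(1+|v|)$. In the time $\tau:=\int(1-\theta)\,dt$,
$$y'=\Psi_U(y,y),\qquad v'=B_W(v,v)+c_WB_W(v,y)-(y^{\mathsf T}w^Uy)\,v.\tag{6}$$
The first equation is autonomous. Once its solution is fixed, the second is cooperative on $\mathbb R^n_+$. With $\gamma:=\min w^W_{ij}$ and $C:=\max w^U_{ij}$,
$$B_W(v,v)\ge\gamma|v|\,v,\qquad |v|'\ge\gamma|v|^2-C|v|.\tag{7}$$
As $t\to\infty$, the time $\tau$ exhausts the maximal interval of existence of $v$. Otherwise $1-\theta$ would be bounded below and $\tau$ would be unbounded. By (7), a solution with $|v|>C/\gamma$ at some time blows up. Hence $\theta\to1$ exactly when $v$ blows up at a finite $\tau$, and point 2 follows by comparison.

Let now $\tilde v$ be a global solution, and $v$ a nonzero solution with $\tilde v(0)=\rho_0v(0)$, $\rho_0>1$. Then $v$ is global. Define $\rho$ by $\rho'=\gamma|v|\rho(\rho-1)$ and $\rho(0)=\rho_0$. By (7),
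$$\rho'v\le(\rho^2-\rho)B_W(v,v),$$
so $\rho v$ is a subsolution. Therefore $\rho v\le\tilde v$, and $\rho$ remains finite. On the other hand,
$$1-\frac1{\rho(\tau)}=\Big(1-\frac1{\rho_0}\Big)\exp\Big(\gamma\int_0^\tau|v|\Big),$$
so $\int_0^\infty|v|<\infty$. Since $|v|'\ge-C|v|$, we get $|v(\tau)|\le e^C\int_\tau^{\tau+1}|v|\to0$.

Let $\kappa^*\le C/\gamma$ be the supremum of the $\kappa\ge0$ for which the solution with $v(0)=\kappa x(0)$ is global. We have shown that $v\to0$ for $\kappa<\kappa^*$, while $v$ blows up for $\kappa>\kappa^*$. This is point 1, with $\theta^*=\kappa^*/(1+\kappa^*)$.

At a coexistence equilibrium, the Jacobian of (6) is block triangular. Its $v$-block $J$ is Metzler and satisfies $Jv=B_W(v,v)\ge\gamma|v|v$. This gives point 3. □

The proof uses only the first inequality in (7) and the fact that $B_W$ is bilinear with nonnegative coefficients. Theorem 1 therefore extends to *any number of loci*. In that case $i,j$ are haplotypes and $B(x,q)=\sum w_{ij}x_iq_jr_{ij}$, where $r_{ij}=r_{ji}\in\Delta$ is the gamete distribution of genotype $(i,j)$. It suffices that a haplotype can be transmitted intact, that is, $(r_{ij})_i>0$.

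### B. Two alleles: cooperativity and equilibria

In the rest of this section, $n=2$ and $c_Uc_W>0$. Thus $\sigma_\eta\ge c_\eta>0$, and genes flow in both directions between the cytotypes. Define the convex set
$$\mathcal R:=\{(x,y)\in(0,1)^2:\ x>y,\ s_W(x)>0>s_U(y)\}.$$
Exchanging the two alleles reverses the sign of $x-y$. Exchanging both the alleles and the cytotypes preserves the conditions defining $\mathcal R$, and changes $\theta$ into $1-\theta$.

**Proposition 2 (Cooperativity).** *In the variables $(x,y,L)$, system (5) is cooperative on $\mathcal R\times\mathbb R$. Moreover $\partial_L\dot x>0$, $\partial_xG>0$ and $\partial_LG\ge0$ there.* ■

*Proof.* First regard the right-hand sides as functions of $(x,y,\theta)$. On $\mathcal R$ we have $\partial_y\dot x>0$, $\partial_x\dot y>0$ and
$$\partial_\theta\dot x=(1-c_W)F_W+c_W\beta_W\,(x-y)>0,\qquad \partial_\theta\dot y=-(1-c_U)F_U+c_U\beta_U\,(x-y)>0,$$
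$$\partial_xG=\sigma_WE_W'>0,\qquad\partial_yG=-\sigma_UE_U'>0,\qquad\partial_\theta G=(1-c_W)E_W+(1-c_U)E_U\ge0 .$$
By (4), $\theta$ has positive partial derivatives with respect to $x$, $y$ and $L$ on $\mathcal R\times\mathbb R$. The chain rule concludes. □

**Theorem 3 (Instability of coexistence).** *Let $n=2$ and $c_Uc_W>0$, with arbitrary viabilities. Every coexistence equilibrium either has a positive eigenvalue or lies on a segment of equilibria.* ■

*Proof.* Suppose $x\ne y$, say $x>y$. Then (5) gives $F_W(x)>0>F_U(y)$, so $(x,y)\in\mathcal R$. By Proposition 2 the Jacobian is Metzler, and its principal $(x,L)$-submatrix has an eigenvalue larger than $\partial_LG\ge0$.

Suppose $x=y=p$. Then $F_W(p)=F_U(p)=0$, and the segment $\{(p,p,\theta)\}$ is invariant. On it, $H=G$ is affine in $\theta$. Its slope is positive if $c_Uc_W<1$, which gives a positive eigenvalue. Otherwise $H$ vanishes on the whole segment. □

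### C. Two alleles: global behaviour

Neutral cases, such as $w^U=w^W$ without CI, must be set aside. We assume:

- **(G1)** The affine functions $s_U$ and $s_W$ have no common zero in $[0,1]$.
- **(G2)** $H\ne0$ at every equilibrium of (2) with $\theta\in\{0,1\}$.

For fixed $c_U,c_W$, these conditions hold for almost all viabilities. This is clear for (G1). If $s_U,s_W\not\equiv0$, the equilibria in (G2) are finite in number. They do not move when $w^U$ is multiplied by a constant, and $H$ is strictly decreasing in that constant. So (G2) excludes finitely many values of the constant.

**Theorem 4 (Global exclusion).** *Let $n=2$ and $c_Uc_W>0$, and assume (G1) and (G2). Then the trajectory of (2) shows exclusion for Lebesgue-almost every initial state.* ■

*Proof.* Consider a trajectory in $(0,1)^3$, with $\omega$-limit set $\Omega\subset[0,1]^3$. Call it *asymptotically monomorphic* if $(x,y)$ tends to $(0,0)$ or to $(1,1)$.

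*Step 1: asymptotically monomorphic trajectories.* If $(x,y)\to(p,p)$ with $p\in\{0,1\}$, then $H-g(\theta)\to0$, where
$$g(\theta):=\sigma_WE_W(p)-\sigma_UE_U(p).$$
The function $g$ is affine and nondecreasing, and $g(0)g(1)\ne0$ by (G2). If $g$ has no zero in $[0,1]$, exclusion holds. This is always so without CI, since $g$ is then constant.

Otherwise $g$ increases strictly through a zero $\theta_p\in(0,1)$. If $\theta$ lies outside a given neighbourhood of $\theta_p$ at a large enough time, it then tends to $0$ or $1$. So either exclusion holds, or the trajectory converges to $(p,p,\theta_p)$. This equilibrium has a positive eigenvalue. By the centre-stable manifold theorem [16, Theorem III.7], the states attracted to it lie in countably many submanifolds of positive codimension, and form a null set.

From now on we consider trajectories that are not asymptotically monomorphic and do not show exclusion.

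*Step 2: $x-y$ is eventually nonzero.* Let $m:=\min(x,y)$ and $M:=\max(x,y)$. Let $D_+$ (resp. $D_-$) be the subset of $[0,1]$ where $s_U,s_W$ are both positive (resp. both negative). By (5), almost everywhere in time,
$$\dot m\ge\min_\eta\sigma_\eta F_\eta(m).$$
Hence $m$ moves upwards, at a speed bounded below, on every compact subset of $D_+\cap(0,1)$. A point of $D_+$ can thus be a limit point of $m(t)$ only if $m\to1$, which we have excluded. Likewise, no point of $D_-$ is a limit point of $M(t)$.

Suppose that $x=y$ at arbitrarily large times. Among these times there are arbitrarily large ones with $\dot x\ge\dot y$, and arbitrarily large ones with $\dot x\le\dot y$. At each of them,
$$\dot x-\dot y=x\bar x\,\big(\sigma_Ws_W(x)-\sigma_Us_U(x)\big).$$
Let $p$ be a limit point of $x$ along the first family. It is a limit point of both $m$ and $M$, so $s_W(p)s_U(p)\le0$. Also $\sigma_Ws_W(p)\ge\sigma_Us_U(p)$ for some positive numbers $\sigma_W,\sigma_U$. Hence $s_W(p)\ge0\ge s_U(p)$, and $s_W(p)>s_U(p)$ by (G1). The second family similarly gives a point $p'$ with $s_W(p')<s_U(p')$.

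Between $p$ and $p'$ lies a point where $s_W=s_U$. By (G1) it belongs to $D_+\cup D_-$. By continuity it is a limit point of both $m$ and $M$, a contradiction. Exchanging the alleles if necessary, we may assume that $x>y$ for large $t$.

*Step 3: $(x,y)$ eventually stays in $\mathcal R$.* For large $t$, equation (5) gives $\dot x<0$ whenever $s_W(x)\le0$. So $x$ passes at most once through an isolated zero of $s_W$. Thus either $s_W(x)>0$ for all large $t$, or $s_W(x)\le0$ for all large $t$.

In the second case $x$ decreases to some $p<1$. Since $\theta\not\to1$, the set $\Omega$ contains an orbit with $\theta<1$. Along it $x\equiv p$, and $\dot x=0$ is a sum of two nonpositive terms. Hence $F_W(p)=0$ and $y\equiv p$, and then $F_U(p)=0$. By (G1), $p=0$. The trajectory is then asymptotically monomorphic, which was excluded.

So $s_W(x)>0$ for large $t$. By symmetry, $s_U(y)<0$ for large $t$.

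*Step 4: $L$ is bounded.* We first locate $y$. By Lemma A.1,
$$\Psi_U(y,q)=y\bar y\,s_U(q)+\tfrac12w^U_{12}(q-y).$$
For $0<q<1$, this polynomial in $y$ has degree at most two, is positive at $0$ and is negative at $1$. It therefore has a single zero $Y(q)$ in $[0,1]$, and $Y$ is increasing because $\partial_q\Psi_U=\beta_U>0$. Extend $Y$ to $q=0,1$ by its limits, and put $I:=[Y(0),Y(1)]$.

The displayed formula shows that, for all $q\in[0,1]$ and $y\in(0,1)\cup I$, the quantity $\Psi_U(y,q)$ has the sign of $Y(q)-y$. Since $\Psi_U(y,0)\le\dot y/\sigma_U\le\Psi_U(y,1)$, it follows that $y\in I$ on $\Omega$.

Suppose that $L$ is unbounded above. As $L\not\to+\infty$, it makes excursions above some fixed level with maxima $L(t_k)\to+\infty$. As $\dot L$ is bounded, the distances from $t_k$ to both ends of its excursion tend to infinity. Along a subsequence, the trajectories shifted by $t_k$ converge to a complete orbit in $\Omega\cap\{\theta=1\}$, on which
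$$\int_{-T}^0G\,dt\ \ge\ 0\ \ge\ \int_0^TG\,dt\qquad\text{for all }T>0.\tag{8}$$
On this orbit $\dot x=F_W(x)\ge0$, so $x$ has limits $x_-\le x_+$ at $-\infty$ and $+\infty$. Moreover $\dot y=c_U\Psi_U(y,x)$. For constant $x=x_\pm$, the only complete solution of this equation in $I$ is $Y(x_\pm)$. The orbit therefore connects the equilibria $e_\pm:=(x_\pm,Y(x_\pm),1)$.

Dividing (8) by $T\to\infty$ gives $G(e_-)\ge0\ge G(e_+)$. But $G$ is nondecreasing in $x$ and $y$ on $\overline{\mathcal R}$, so $G(e_-)\le G(e_+)$. Both values vanish, contradicting (G2). By symmetry, $L$ is also bounded below.

*Step 5: the remaining trajectories form a null set.* Let $\mathcal N$ be the Borel set of states $(x,y,L)$ whose forward orbit stays in $\mathcal R\times\mathbb R$ with $L$ bounded. We show that each line parallel to the $L$-axis meets $\mathcal N$ at most once.

Suppose that two solutions start in $\mathcal N$ with the same $(x,y)$ and with $\tilde L(0)>L(0)$. By Proposition 2 they remain ordered, and so $\tilde\theta\ge\theta$. In the identity
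$$\begin{aligned}\frac{d}{dt}(\tilde L-L)={}&\tilde\sigma_W\,[E_W(\tilde x)-E_W(x)]+\tilde\sigma_U\,[E_U(y)-E_U(\tilde y)]\\&+(\tilde\theta-\theta)\,[(1-c_W)E_W(x)+(1-c_U)E_U(y)],\end{aligned}\tag{9}$$
all three terms are nonnegative. Thus $\tilde L-L$ is nondecreasing and bounded. Its derivative is uniformly continuous, so each term of (9) tends to zero.

By (4), the log-odds of $\tilde\theta$ and $\theta$ are bounded and differ by at least $\tilde L(0)-L(0)$. Hence $\inf(\tilde\theta-\theta)>0$. If $c_Uc_W<1$, the third term of (9) cannot tend to zero, a contradiction.

Let then $c_U=c_W=1$. The functions $E_W,E_U$ are strictly monotone on the closed intervals concerned, so $\tilde x-x\to0$ and $\tilde y-y\to0$. The derivative of $\tilde x-x$ is uniformly continuous, so it also tends to zero. By (5), it equals
$$(\tilde\theta-\theta)\,\beta_W(x)\,(x-y)+o(1).$$
Therefore $x=y$ on the limit set of the first solution. There $F_W=\dot x=\dot y=F_U$, while $F_W\ge0\ge F_U$, so both vanish. By (G1) and connectedness of the limit set, this solution is asymptotically monomorphic. Step 1 then gives exclusion, contradicting the boundedness of $L$.

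By Fubini's theorem, $\mathcal N$ is null. By Steps 2–4, every trajectory under consideration enters $\mathcal N$, or its counterpart with the alleles exchanged, at some integer time. The flow consists of diffeomorphisms, so the corresponding initial states form a null set. □

## V. Coexistence

### A. Stable equilibria with three alleles

Each cytotype pushes the allele frequencies of the sperm in some direction. With two alleles, at equilibrium, this push benefits the cytotype exerting it. With three alleles, the direction of the push and the most beneficial direction need not be collinear. Selection in the other cytotype can then turn the push into a harmful displacement.

**Theorem 5 (Stable coexistence).** *Let $n=3$. In each of the following cases there are viabilities for which (2) and (3) have a linearly asymptotically stable coexistence equilibrium.*

1. *$c_U,c_W\in(0,1]$ are arbitrary. The infection frequency can be taken arbitrarily close to $1$. If $c_U<1$, one may also require every infected genotype to be less viable than every uninfected one.*
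2. *$c_U=c_W=1$, and the infection frequency is any prescribed $\theta\in(0,1)$. All viabilities can be taken arbitrarily close to $1$.* ■

These equilibria are hyperbolic, so they persist on open sets of parameters.

*Proof.* Let $p:=\mathbf 1/3$ and $V:=\mathbf 1^\perp$. We use the matrices $w[\xi,K]$ of Lemma A.2 and the quantity $\Gamma$ of Lemma A.3. Along a curve where $\dot x=\dot y=0$, the vectors $x,y$ are Perron vectors, so that
$$H=\sigma_W\lambda_W(\pi_W)-\sigma_U\lambda_U(\pi_U).\tag{10}$$

*Point 1.* Choose small $\xi$ and $K$ such that $\xi$ and $K\xi$ are linearly independent. Let $g$ be the gradient at $p$ of the Perron root of $w[\xi,K]$. By Lemma A.2, $g$ and $\xi$ are linearly independent. Lemma A.4 gives a positive definite $S$ with $g^{\mathsf T}S^{-1}\xi<0$. For small $\varepsilon>0$ and $k$ close to $1/c_U$, set
$$w^W:=w[0,-\varepsilon S],\qquad w^U:=k\,w[\xi,K].$$
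Put $\zeta:=1-\theta$. For $\zeta=0$ and $k=1/c_U$, the point $x=p$, $y=p+\xi/3$ satisfies $\dot x=\dot y=0$ and $H=0$.

At this point the $(x,y)$-block of the Jacobian is block triangular. Its eigenvalues are those of $-\varepsilon S$ and two numbers $\nu-1$, where $\nu$ is a non-Perron eigenvalue of a positive matrix with Perron root $1$. All four lie in the open disc of centre $-1$ and radius $1$. The $\theta$-row of the Jacobian vanishes.

The implicit function theorem gives a curve $(x(\zeta),y(\zeta))$ on which $\dot x=\dot y=0$. This curve does not depend on $k$. We differentiate
$$(1-\zeta)\Psi_W(x,x)+c_W\zeta\,\Psi_W(x,y)=0$$
at $\zeta=0$, using Lemma A.2 and the linearity of $\Psi$ in its second argument. This gives
$$x'(0)=\frac{c_W}{6}\big(\varepsilon^{-1}S^{-1}-I\big)\xi,\qquad \pi_U'(0)=x'(0)+\frac{\xi}{3c_U}.$$
The gradient of $\lambda_W$ vanishes at $p$. Hence (10) yields, at $\zeta=0$ and $k=1/c_U$,
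$$\Gamma=-\frac{dH}{d\zeta}=\frac{c_W}{6\varepsilon}\,g^{\mathsf T}S^{-1}\xi+(1-c_W)+\frac{1-c_U}{c_U}+\Big(\frac1{3c_U}-\frac{c_W}6\Big)g^{\mathsf T}\xi .$$
Fix $\varepsilon$ so small that $\Gamma<0$. For each small $\zeta>0$, a unique $k=k(\zeta)$ makes (10) vanish, and $k(\zeta)\to1/c_U$ as $\zeta\to0$. We obtain a coexistence equilibrium with $\Gamma<0$, which is stable by Lemma A.3. The entries of $w^W$ are close to $1$ and those of $w^U$ are close to $1/c_U$, which gives the last assertion.

*Point 2.* Write $\theta_W:=\theta$ and $\theta_U:=1-\theta$ for the prescribed frequencies. Let $P$ be an orthogonal projection of rank one on $V$. For small $h,\varepsilon>0$ and a positive definite $S$ chosen below, put
$$T_W:=I+\theta_UhP-\varepsilon S,\qquad T_U:=I-\theta_WhP-\varepsilon S,$$
$$K_\eta:=(T_\eta-I)(T_\eta+I)^{-1},\qquad C_\varepsilon:=I+\theta_UK_W+\theta_WK_U .$$
Then $\theta_WT_W+\theta_UT_U=I-\varepsilon S$, and
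$$C_0=I+\frac{h\,[2(\theta_U-\theta_W)-\theta_U\theta_Wh]}{(2+\theta_Uh)(2-\theta_Wh)}\,P .$$
Fix $h>0$ small. The matrix $C_0$ is not scalar, so there is $\xi\in V$ with $\xi$ and $C_0\xi$ linearly independent. By Lemma A.4 we can choose $S$, and then a small $\varepsilon$, such that $(C_\varepsilon\xi)^{\mathsf T}S^{-1}\xi<0$. For small $\delta\ge0$, set
$$w^W:=w[\theta_U\delta\xi,K_W],\qquad w^U:=w[-\theta_W\delta\xi,K_U].$$
Without CI, the two sperm pools coincide with $\pi=\theta x+(1-\theta)y$. By Lemma A.2, the point $x=p+\theta_U\delta\xi/3$, $y=p-\theta_W\delta\xi/3$ is an equilibrium at the prescribed frequency, with $\pi=p$.

At $\delta=0$, the $\theta$-column of the Jacobian vanishes. The $(x,y)$-block acts on perturbations $f_W,f_U\in V$ by
$$\dot f_\eta=\tfrac12(I+K_\eta)(f-T_\eta^{-1}f_\eta),\qquad f:=\theta_Wf_W+\theta_Uf_U .$$
This block equals $-\mathcal D\mathcal Q$. Here $\mathcal D:=\operatorname{diag}\big((I+K_\eta)/(2\theta_\eta)\big)$, and $\mathcal Q$ is the matrix of the quadratic form
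$$\sum_\eta\theta_\eta f_\eta^{\mathsf T}T_\eta^{-1}f_\eta-\|f\|^2=\sum_\eta\theta_\eta\big\|T_\eta^{-1/2}(f_\eta-T_\eta f)\big\|^2+\varepsilon f^{\mathsf T}Sf .$$
Both $\mathcal D$ and $\mathcal Q$ are positive definite, so the four eigenvalues are real and negative. For small $h,\varepsilon$ they are close to $0$ or $-1/2$, and so lie in $(-1,0)$.

It remains to compute $\Gamma$. As $\theta$ varies with the viabilities fixed, the curve $\dot x=\dot y=0$ is given by $\pi=\theta X_W(\pi)+(1-\theta)X_U(\pi)$. Differentiating at the equilibrium and using Lemma A.2, we find
$$\big(\varepsilon S+O(\delta)\big)\frac{d\pi}{d\theta}=x-y=\frac{\delta\xi}{3},\qquad \nabla\lambda_W(p)-\nabla\lambda_U(p)=\delta\,C_\varepsilon\xi+O(\delta^3).$$
By (10),
$$\Gamma=\frac{\delta^2}{3\varepsilon}(C_\varepsilon\xi)^{\mathsf T}S^{-1}\xi+O(\delta^3).$$
This is negative for small $\delta>0$, and Lemma A.3 applies. □

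### B. Classification

We can now state the main result.

**Theorem 6 (Exclusion or coexistence).** *Fix $n\ge2$ and $c_U,c_W\in[0,1]$. There are viabilities for which (2) has an asymptotically stable coexistence equilibrium if and only if*
$$n\ge3\quad\text{and}\quad c_Uc_W>0 .$$
*The same holds for the discrete-generation model (3).* ■

*Proof.* Necessity follows from Theorems 1 and 3, together with Section III-B. Sufficiency for $n=3$ is Theorem 5.

For $n>3$, give a small viability $\varepsilon'$ to all genotypes carrying an additional allele. The three-allele equilibrium is unchanged. Its additional eigenvalues are $-|\mathcal B(Z)|+O(\varepsilon')$, so it remains stable in both models. □

### C. Coexistence is never protected

One may ask whether coexistence can be forced, in the sense that every equilibrium with a single cytotype is invaded by the other. It cannot, which extends the diallelic finding of [8] to every $n$.

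Let $m_\eta:=\max_{q\in\Delta}q^{\mathsf T}w^\eta q$. Any maximizer $q$ for $w^W$ is an equilibrium of the fully infected population. Linearizing the equation for $Z$ shows that rare uninfected insects grow there at the rate $c_U\lambda_U(q)-m_W$.

**Proposition 7 (An uninvadable state).** *For every $n$ and $q\in\Delta$, one has $\lambda_\eta(q)\le m_\eta$. Hence, if $m_W\ge m_U$, the above rate is nonpositive, and it is negative if $m_W>m_U$ or $c_U<1$. The symmetric statement holds if $m_U\ge m_W$.* ■

*Proof.* We omit $\eta$. By continuity, assume that $q$ has positive entries. Write the Perron vector as $(q_iu_i)_i$, scaled so that $\sum q_iu_i^2=1$. Multiplying the eigenvalue equation by $u_i$ and summing gives
$$\lambda(q)=\tfrac14\sum_{i,j}w_{ij}q_iq_j(u_i+u_j)^2=\big\|\tfrac12(ab^{\mathsf T}+ba^{\mathsf T})\big\|_w^2 .$$
Here $a_i:=\sqrt{q_i}$ and $b_i:=\sqrt{q_i}\,u_i$ define unit vectors, and $\|Q\|_w^2:=\sum w_{ij}Q_{ij}^2$.

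By definition of $m$, we have $\|ee^{\mathsf T}\|_w\le\sqrt m\,\|e\|^2$ for every vector $e$. We polarize, as in Banach's theorem on symmetric forms [17]:
$$\tfrac12(ab^{\mathsf T}+ba^{\mathsf T})=\tfrac14\big[(a+b)(a+b)^{\mathsf T}-(a-b)(a-b)^{\mathsf T}\big].$$
Therefore $\sqrt{\lambda(q)}\le\frac14\sqrt m\,(\|a+b\|^2+\|a-b\|^2)=\sqrt m$. □

## VI. Conclusion

Under viability selection, the all-or-nothing behaviour of a perfectly transmitted infection has two independent causes. One is complete incompatibility, which suffices for any number of alleles or loci. The other is the restriction to two alleles at one locus, which suffices at any level of incompatibility, neutral cases aside. When both are absent, host genes alone can maintain a stable intermediate frequency, a possibility that diallelic one-locus viability models cannot reveal.

Our examples are perturbative, and we make no claim about how common they are in the field. We have not treated adult mortalities or density responses that depend on the type, as allowed in [1]. Theorem 4 is proved in continuous time only.

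## Appendix: The maps $\Psi$, $X$ and $\lambda$

**Lemma A.1.** *For $n=2$, with the notation of Section III-C,*
$$\Psi(x,q)=F(x)+\beta(x)(q-x)=x\bar x\,s(q)+\tfrac b2(q-x),$$
$$x^{\mathsf T}wq=E(x)+\frac{s(x)}{\beta(x)}\Psi(x,q),\qquad E'(x)=\frac{b\,(ax+d\bar x)}{2\beta(x)^2}\,s(x).\qquad■$$

*Proof.* We have $\Psi=\bar xB_1-xB_2$, where
$$B_1=axq+\tfrac b2(x\bar q+\bar xq),\qquad B_2=d\bar x\bar q+\tfrac b2(x\bar q+\bar xq).$$
This is affine in $q$, with slope $\beta(x)$ and value $F(x)$ at $q=x$. The second expression follows from $\beta=s'x\bar x+b/2$, where $s'=a+d-2b$.

Both sides of the next identity are affine in $q$ with slope $s(x)$. At $q=x$ it reads $(ax^2+2bx\bar x+d\bar x^2)\beta-x\bar xs^2=\beta E$, which is checked by expansion.

Expansion also gives
$$s'E=ad-b^2+\frac{bs^2}{2\beta},\qquad 2\beta-(\bar x-x)s=ax+d\bar x .$$
Differentiating the first relation and using the second yields the formula for $E'$ when $s'\ne0$. The case $s'=0$ follows by continuity. □

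In the remaining lemmas $n=3$, $p=\mathbf 1/3$ and $V=\mathbf 1^\perp$. Symmetric operators on $V$ are identified with symmetric matrices annihilating $\mathbf 1$, and gradients are taken in $V$.

**Lemma A.2.** *For small $\xi\in V$ and a small symmetric operator $K$ on $V$, define the viability matrix*
$$w[\xi,K]_{ij}:=\frac{2(1+3K_{ij}+\xi_i+\xi_j)}{2+\xi_i+\xi_j}.$$
*Then*
$$\lambda(p)=1,\qquad X(p)=p+\frac\xi3,\qquad\nabla\lambda(p)=\frac{(I+K)\xi}{1+\|\xi\|^2/3}.$$
*If $\xi=0$, the partial derivatives of $\Psi$ at $(p,p)$ are $-\frac12(I-K)$ and $\frac12(I+K)$, and $DX(p)=(I-K)^{-1}(I+K)$.* ■

*Proof.* Let $u:=\mathbf 1+\xi$. Then
$$B(u,p)_i=\tfrac16\sum_jw_{ij}(u_i+u_j)=\tfrac13\sum_j(1+3K_{ij}+\xi_i+\xi_j)=u_i .$$
The matrix of $B(\cdot,p)$ is symmetric, so $D\lambda(p)f=u^{\mathsf T}B(u,f)/\|u\|^2$. Here $\|u\|^2=3+\|\xi\|^2$ and, for $f\in V$,
$$u^{\mathsf T}B(u,f)=\sum_{i,j}(1+3K_{ij}+\xi_i+\xi_j)u_if_j=3f^{\mathsf T}(I+K)\xi .$$
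If $\xi=0$, then $w=\mathbf 1\mathbf 1^{\mathsf T}+3K$. Hence $B(f,p)=\frac12(I+K)f$ and $f^{\mathsf T}wp=0$ for $f\in V$, which gives the derivatives of $\Psi$. Differentiating $\Psi(X(q),q)=0$ gives $DX(p)$. □

**Lemma A.3.** *Consider viabilities and equilibria of (2) depending continuously on a parameter $\delta\ge0$, with $0<\theta<1$ for $\delta>0$. Assume that at $\delta=0$:*

- *$|\mathcal B(Z)|=1$, and the $\theta$-row or the $\theta$-column of the Jacobian vanishes;*
- *the eigenvalues of the $(x,y)$-block lie in the open disc of centre $-1$ and radius $1$.*

*Let $\Gamma$ be the derivative of $H$ with respect to $\theta$ along the curve $\dot x=\dot y=0$ through the equilibrium, with the viabilities fixed. If $\delta>0$ is small and $\Gamma<0$, the equilibrium is linearly asymptotically stable for both (2) and (3).* ■

*Proof.* For small $\delta$, four eigenvalues are close to those of the $(x,y)$-block $J$, and the fifth is real and close to $0$. Since $H=0$ at a coexistence equilibrium, Schur's formula shows that the Jacobian has determinant $\theta(1-\theta)\,\Gamma\det J$. Both $\det J$ and the product of the first four eigenvalues are positive, so the fifth eigenvalue has the sign of $\Gamma$. Every eigenvalue $r$ then has negative real part, and $1+r/|\mathcal B(Z)|$ lies in the open unit disc. □

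**Lemma A.4.** *If $g,\xi\in V$ are linearly independent, there is a positive definite $S$ on $V$ with $g^{\mathsf T}S^{-1}\xi<0$.* ■

*Proof.* Choose $e\in V$ with $e^{\mathsf T}g<0<e^{\mathsf T}\xi$, and take $S^{-1}=ee^{\mathsf T}+\varepsilon I$ with $\varepsilon>0$ small. □
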